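# Anonymous sharing can compute

Claude

*Autonomous unpublished manuscript*

### Complexity thresholds for the peak concurrency of a fleet of checkpointing jobs

## Abstract

Jobs that checkpoint through one anonymous storage fabric interact in a very restricted way. Le Roux Tardif showed that two identical jobs keep their phase gap, that identical jobs never exchange rank, and that their collision-free configurations have a closed form. We ask whether the last result extends from "two jobs never write at once" to "$k$ jobs never write at once". We work in the same deterministic model, with rational data and no power cap.

Under fair sharing, deciding whether $k$ jobs ever write at once takes polynomial time for $k=2$, is PSPACE-complete for $k=3$, and is undecidable for every $k\ge4$. Each lower bound holds for one fixed, lightly loaded fleet with two classes of jobs, the launch being the only input.

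Undecidability persists for identical jobs if the anonymous rule may be chosen. For every $\eta\in(0,1/4)$ we construct a fleet of $N$ identical jobs, and a rule that slows no writer by more than a fraction $\eta$, for which no algorithm distinguishes a peak of at most $(1/2+\eta)N$ writers from one of at least $(1-\eta)N$. Here the jobs start in synchronised groups, some in mid-write. All the lower bounds use exact initial data and do not concern random launches.

## 1 Introduction

A training job periodically stops to write a checkpoint, and jobs that write together slow each other down. Le Roux Tardif [1] models the storage as an *anonymous* resource, which sees only how many jobs are writing. Several exact results follow. Two identical jobs whose writes are shorter than their compute intervals are uncoupled. Identical jobs keep their firing order, and without a cap their return map near synchrony is diagonal with determinant one. Finally, an uncapped fleet of identical jobs never collides exactly when consecutive write starts are at least one write duration apart [1, Proposition 16].

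That last result certifies for all time that the number of concurrent writers stays below two. Higher concurrency is studied in [1] by simulation. A fabric usually tolerates a few simultaneous writes, so the natural next question is: *can the certificate be extended to higher concurrency?* We show that it cannot, and find the level at which it fails.

The appropriate tool is the simulation of machines by dynamical systems. Collisions can implement reversible logic [6], and reachability is undecidable for general piecewise-constant flows [5]. Stability is undecidable for queues under generalised priority rules [3] and for networks under buffer priorities [4]. Those constructions store the program in the geometry, the priorities or the routing. Here there is one server, and it treats all its users alike.

**Contributions.** Every statement concerns the uncapped model with rational data.

1. **(Proposition, proved)** Under fair sharing, whether two jobs ever write at once is decidable in polynomial time, by a classical test. Whether three do is decidable in polynomial space (§3).
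2. **(Proposition, proved)** The delays produced by two-body collisions form a set of gates that can run counter machines. Three-body collisions add division by two, which removes the bound on memory (§4).
3. **(Theorem, proved)** Under fair sharing, the question is PSPACE-complete for three writers and undecidable for four or more. For each threshold, one fixed fleet with two classes of jobs suffices (§5).
4. **(Theorem, proved)** The peak concurrency is uncomputable for one fixed fleet of *identical* jobs, under a purpose-built anonymous rule arbitrarily close to no contention. The initial states consist of synchronised groups, some in mid-write (§6).

**Scope.** We study how many jobs write at once, which [1] distinguishes from phase locking. The results are worst-case statements. They limit what a general theorem about the model can say, and do not describe a typical fleet.

## 2 Model

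**Definition 1 (Fleet, peak).** Job $i$ computes for a time $T_i$, then *fires*, writes a volume $d_i$ without computing, and starts again. Write windows are half-open, and $n_w(t)$ is the number of writers at time $t$. The *peak* is $\max_{t\ge0}n_w(t)$. Jobs with the same $(T_i,d_i)$ form a *class*.

A *state* says whether each job is computing or writing, and how much it has left to do. A *launch* is a state in which all jobs are computing, so it is given by first firing times $s_i\in(0,T_i]$.

**Assumption 1 (Anonymous sharing).** Each writer drains at rate $f(n_w)/n_w$, where $f(1)=1$ and $0<f(j)\le j$. The sharing is *fair* if $f\equiv1$.

Justification: this is the model of [1] with the cap removed. Fair sharing is its work-conserving case.

**Assumption 2 (Exact data).** The $T_i$, the $d_i$, the values of $f$ and the initial state are rational and written in binary.

Justification: an algorithmic question needs finite inputs.

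The problem $\mathrm{PEAK}_k$ takes a fleet and a launch, and asks whether the peak under fair sharing is at least $k$. Event times are rational and can be computed one after another, so $\mathrm{PEAK}_k$ is recursively enumerable (r.e.).

## 3 Order two: what can be decided

**Proposition 2.** *$\mathrm{PEAK}_2$ is in P, and $\mathrm{PEAK}_3$ is in PSPACE.*

*Proof.* Until the first overlap, job $i$ has period $P_i=T_i+d_i$. For a pair $i,j$, let $g$ be the positive generator of $P_i\mathbb Z+P_j\mathbb Z$. The differences between their free firing times form the set $s_j-s_i+g\mathbb Z$. Their free windows are therefore disjoint exactly when
$$d_i\le (s_j-s_i)\bmod g\le g-d_j .$$
This is the test of Korst et al. [2], and we apply it to every pair.

For $\mathrm{PEAK}_3$, rescale so that all data are integers. We claim that, until three jobs write at once, all remaining volumes and compute times are integers at every event. This is preserved while at most one job writes, because all rates are then $1$. Suppose two jobs write, with remaining volumes $p\le q$. Either a third job fires strictly before time $2p$ has elapsed, or the next event comes after time $2p$ and leaves volume $q-p$. This proves the claim.

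There are only exponentially many such integer states. Simulate that many events, which takes polynomial space. If three writers have not appeared, a state has repeated and they never will. ∎

## 4 Collisions as gates

We store data in small offsets of firing times. Write $y_+=\max(y,0)$.

**Definition 3 (Gates, programs).** The following maps act on consecutive coordinates of $u\in\mathbb R^n$, where $n\ge4$ is even. A subscript gives the first coordinate involved.
$$\sigma(a,b)=(2a-b,\ a),\qquad \tau^{\kappa}(a,b)=\big(a+\kappa(a-b)_+,\ b+\kappa(a-b)_+\big),\qquad \tau=\tau^1,$$
$$\theta(a,b,c)=\Big(a+\tfrac{b-c}2+2(a-b),\ \ a+\tfrac{b-c}2,\ \ a\Big).$$
A *word* is a finite composition of gates, without inverses. A *program* is a word with a *probe* inserted at one place, and it is repeated for ever. The probe changes nothing, and *trips* if $u_1>0$.

The gates $\sigma$ and $\tau$ delay two jobs equally, as in [1, Theorem 4]. The gate $\theta$ doubles one gap and halves the next, as in [1, Theorem 8]. The maps $\sigma_i$ form the Burau representation of the braid group at $t=-1$ [9], and the identities below that involve only them are standard.

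**Lemma 4 (Inverses).** *The inverses of $\sigma_i$ and $\tau_i$ are words in the gates $\sigma,\tau$, and $\sigma_i^{-1}$ needs only the gates $\sigma$. The inverse of $\theta_i$, or of $\tau_i^{1/4}$, is a word in that gate and the gates $\sigma,\tau$.*

*Proof.* Work on three consecutive coordinates $(a,b,c)$. Put $y=(a-b,\ b-c)$, $A=a-b+c$ and $\mathbf 1=(1,1,1)$. The gates $\sigma,\tau$ preserve $A$, and
$$\sigma_1:y\mapsto(y_1,\ y_1+y_2),\qquad \sigma_2:y\mapsto(y_1-y_2,\ y_2).$$
So $J=\sigma_1\sigma_2\sigma_1$ sends $y$ to $(-y_2,y_1)$. Hence $J^2u=2A\mathbf 1-u$ and $J^4=\mathrm{id}$. In a product equal to the identity, the inverse of each factor is the product of the others in cyclic order. This settles $\sigma$.

The map $J^2\tau_iJ^2$ adds $\min(y_i,0)$ to coordinates $i$ and $i+1$. Thus $J^2\tau_iJ^2\tau_i=\sigma_i$, which settles $\tau$. The relation $(\tau^{1/4})^4=\tau$ then settles $\tau^{1/4}$.

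Finally, $\theta$ sends $y$ to $(2y_1,y_2/2)$. The linear map $(J\theta)^2$ therefore negates $y$ and fixes $\mathbf 1$, so $(J\theta)^4=\mathrm{id}$. ∎

A *cell vector* has the form $(x_1,x_1,x_2,x_2,\dots)$, and each pair of equal coordinates is a *cell*.

**Lemma 5 (Arithmetic).** *On cell vectors, words in $\sigma,\tau$ can permute the cells, and can perform*
$$w\leftarrow w\pm2(x-y)_+ \tag{1}$$
*for any three distinct cells $w,x,y$. If the gates $\theta$ or the gates $\tau^{1/4}$ are also available, a word can halve a nonnegative cell, using three zero cells that it restores.*

*Proof.* The word $S=\sigma_2\sigma_3\sigma_1\sigma_2$ acts by
$$S(a,b,p,q)=\big(p+2(a-b),\ q+2(a-b),\ a,\ b\big),$$
so it swaps adjacent cells. With $z=(x-y)_+$,
$$(w,w,x,x,y)\xrightarrow{\ \tau_4\ }(w,w,x,x+z,y+z)\xrightarrow{\ S^2\ }(w-2z,w-2z,x,x+z,y+z).$$
Applying $\tau_4^{-1}$ gives (1) with the minus sign. The inverse word gives the plus sign. Only the first coordinate of the cell $y$ has been used.

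To halve $x\ge0$, we first obtain $w\leftarrow w+x/2$. With $\tau^{1/4}$, repeat the construction with that gate and $y=0$. With $\theta$, use $\theta(0,0,c)=(-c/2,-c/2,0)$ twice:
$$(w,w,0,0,0,0,x,x)\xrightarrow{\ \theta_3\theta_5\ }\big(w,w,\tfrac x4,\tfrac x4,0,-\tfrac x2,0,x\big).$$
Apply (1) to the first five coordinates, then undo $\theta_3\theta_5$.

Starting from $w=0$ we now have $w=x/2$. Erase $x$ by $x\leftarrow x-2(w-0)_+$, and swap the two cells. ∎

A *counter machine* has finitely many states and nonnegative integer counters. Each non-halting state either increments a counter, or tests a counter for zero and decrements it if it is positive. The input $x\ge1$ is placed in the first counter. We use two classical facts [10, 11]:

- Some counter machine accepts an r.e.-complete set $\mathcal H$.
- Some counter machine decides a PSPACE-complete set within $2^{\mathrm{poly}(\log x)}$ steps. It stores the two halves of a Turing tape in counters.

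The next lemma is the tree traversal of Lange, McKenzie and Tapp [12], adapted to counters.

**Lemma 6 (Reversible form).** *For every counter machine there are finitely many labels $\alpha$, some of them marked, vectors $v_\alpha\in\{-1,0,1\}^p$, and permutations $\pi_Z$ of the labels indexed by $Z\subseteq\{1,\dots,p\}$, with the following property. Start from a fixed label and $c=(x,0,\dots,0)$, and repeat*
$$c\leftarrow c+v_\alpha,\qquad\text{then}\qquad \alpha\leftarrow\pi_{\{j\,:\,c_j=0\}}(\alpha). \tag{2}$$
*The counters stay nonnegative, and a marked label is produced if and only if the machine accepts $x$. If the machine halts after $t$ steps, no counter ever exceeds $x+2t$.*

*Proof.* We may assume the initial state is non-halting. Add a clock counter that every transition increments, and join each configuration to its successor. This graph is a forest, because on a cycle a vertex of least clock would have two successors. The component of the initial configuration contains an accepting configuration exactly when the machine accepts.

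Suppose the machine halts after $t$ steps. Clocks are nonnegative, so every configuration in this component reaches the halting one within $t$ steps. The component is therefore finite, with counters at most $x+2t$.

A label is a transition together with one of its two ends. It is marked if that end is an accepting state. The labels available at a configuration depend only on its state and on which counters vanish.

Update (2) crosses the current edge and then selects, in a fixed cyclic order, the next available label at the new configuration. Reversing the label and advancing it are both permutations, if unavailable labels are left fixed. This walk stays in one component, and on a finite tree it visits every vertex. ∎

**Proposition 7 (Programs).** *In each case below there is a fixed program and a polynomial-time map from $x$ to rational cell vectors, such that the probe eventually trips if and only if $x$ belongs to the stated set:*

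*(a) a PSPACE-complete set, using the gates $\sigma,\tau$;*

*(b) the set $\mathcal H$, using $\sigma,\tau$ and either $\theta$ or $\tau^{1/4}$.*

*All intermediate vectors can be kept in any prescribed neighbourhood of $0$. At every probe, $u_1=u_2\ne0$.*

*Proof. Logic.* Fix a unit $\varepsilon>0$, and keep three cells holding $\varepsilon$, $\varepsilon/4$ and $3\varepsilon/4$. All other cells hold integer multiples of $\varepsilon$, which we read as integers. For $y\in\varepsilon\mathbb Z$,
$$2(y-\varepsilon/4)_+-2(y-3\varepsilon/4)_+=\varepsilon\,[y>0].$$
By (1), we can add $\pm[y>0]$ or $\pm1$ to any other cell.

In particular we can write $1-[y>0]-[y'>0]$ into a zero cell. The result is positive exactly when neither input is, so this is a NOR gate. Hence any Boolean function of such tests on other cells can be added to or subtracted from a given cell. The scratch cells are then cleared in reverse order, as in Bennett [13].

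*One step.* Store each counter of Lemma 6 in a cell, and the label in a bank of indicator cells. Add $v_\alpha$ to the counters. Write the new label into a second bank. The old label is a function of the new label and the zero tests, so we can erase it and swap the banks.

Next add $2[\alpha\text{ marked}]-1$ to the first cell, which is otherwise zero. Probe, and subtract the same quantity. In case (b), finish by halving every cell that can be nonzero, including the three constants.

*Bounds.* The gates are continuous and positively homogeneous. So during one pass the norm never exceeds a fixed multiple of its initial value.

In case (a), take $\varepsilon=c_0/(x+2t)$, where $t=2^{\mathrm{poly}(\log x)}$ bounds the running time and $c_0$ is a small constant. This number has polynomially many bits.

In case (b), start from $\varepsilon=c_0/x$. After $j$ passes the unit is $2^{-j}\varepsilon$ and the counters are at most $x+j$. Every cell is therefore at most $c_0$. ∎

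## 5 Order three: undecidability under fair sharing

**Theorem 8 (Thresholds).** *$\mathrm{PEAK}_3$ is PSPACE-complete. For every $k\ge4$, $\mathrm{PEAK}_k$ is r.e.-complete, hence undecidable.*

*For each $k\ge3$, hardness holds for one fixed fleet with two classes of jobs, the launch being the only input. This fleet can be chosen with $d_i<T_i$ and with load $\sum_i d_i/T_i$ as small as desired.*

*Proof.* The upper bounds are in §§2–3. We execute the program of Proposition 7, using case (a) for $k=3$ and case (b) with $\theta$ for $k\ge4$.

*The two classes.* There are $n$ *registers* of volume $200$. They write once per *round*, in order. Register $i$ fires at a nominal time plus an offset $u_i$, and all offsets will stay in $(-1,1)$.

The other jobs are *controllers*, of volume $1/(k-2)$. They fire in simultaneous *bursts* of $k-2$. A burst that runs alongside exactly one register lasts
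$$\ell=\frac{k-1}{k-2}\le2,$$
and the register drains $\ell-1$ during it. For the register, this is the same as writing alone with one extra unit of volume. The duration of the burst does not depend on $u$.

We may therefore give a register $m$ extra units in any round in which it nominally writes alone for an interval of length at least $3m+4$. Place $m$ bursts three time units apart, the first starting two units into that interval.

*End times.* Consider consecutive registers with starts $s_1<s_2<s_3$, effective volumes $V_1,V_2,V_3$ and ends $e_1<e_2<e_3$. If only the first two overlap, then
$$e_1=2s_1-s_2+2V_1,\qquad e_2=s_1+V_1+V_2. \tag{3}$$
If $s_2<e_1<s_3<e_2$, then $e_1$ is as in (3), and
$$e_2=2s_1-s_3+2(V_1+V_2),\qquad e_3=s_1+V_1+V_2+V_3. \tag{4}$$
If $s_3<e_1$, then $e_3$ is as in (4), and
$$e_3-e_2=V_3-V_2+\tfrac12(s_3-s_2),\qquad e_2-e_1=2(V_2-V_1+s_2-s_1). \tag{5}$$
These follow because the busy fabric drains at total rate $1$, while concurrent writers drain equal amounts. All registers have the same compute time, so the offsets of the ends become the offsets of the next starts.

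*Rounds.* The table gives nominal times, measured from the first start involved.

| Round | Starts | Extra volumes | Ends | Map on offsets |
|---|---|---|---|---|
| touch | 0, 204 | 4, 4 | 204, 408 | $\tau$ |
| overlap | 0, 204 | 8, 8 | 212, 416 | $\sigma$ |
| A | 0, 204, 470 | 66, 0, 0 | 328, 466, 670 | $\sigma_1$ |
| B | 0, 138, 342 | 44, 0, 49 | 354, 542, 693 | $\theta$ |
| C | 0, 188, 339 | 0, 0, 65 | 212, 461, 665 | $\sigma_2\sigma_1$ |

Each extra volume has a solo interval of the required length. In the first row, the writes are disjoint if $u_1\le u_2$, and (3) applies otherwise. In the other rows, nominal register events are at least $4$ apart. The offsets cannot reorder them, so (3)–(5) give the last column.

The end gaps of A are the start gaps of B, and the end gaps of B are the start gaps of C. The block ABC thus applies $\sigma_2\sigma_1\theta\sigma_1$. By Lemma 4, $\theta$ is a word in this block and the gates $\sigma$.

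*Moving between gates.* Call a nominal pattern *parked* if its starts are integers at least $204$ apart. In a parked pattern, giving one register one extra unit delays it by $1$. This changes no offset, provided the new pattern is parked.

We can move in this way from any parked pattern to a sufficiently late translate of any other. Delay the last register to its target, then the one before it, and so on.

Before each gate or block, arrange the start gaps shown in the table, and leave a gap of $1000$ behind the last register involved. The other registers then write alone, and the pattern is parked again afterwards. At the end of the program, return to a translate of the initial pattern.

*The probe.* Use an overlap round on registers $1$ and $2$, but start the first burst of register $2$ at time $212$ exactly. Since $u_1=u_2$, register $1$ is due to finish at $212+u_1$.

If $u_1<0$, the burst runs alongside one register and the round changes no offset. If $u_1>0$, both registers and $k-2$ controllers are writing at time $212$.

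*Closing the loop.* Choose the compute time of the registers to exceed the duration of every round by at least $4$. Rounds are then disjoint. Start the first round at nominal time $2$, and let $\Pi$ be the period of the nominal schedule.

Give every burst in one period its own controllers, all with compute time $\Pi-\ell$. Each burst recurs with period $\Pi$, and all first firing times are admissible for a launch. Increasing the compute time of the registers makes the load arbitrarily small.

Until the probe trips, the fleet repeats the program exactly, and Proposition 7 keeps the offsets in $(-1,1)$. At most $k-1$ jobs write at once during this time, since round B is used only when $k\ge4$. Hence the peak reaches $k$ if and only if the probe trips. ∎

## 6 Identical jobs under an anonymous rule

In §5, a short write fits inside a long one. Identical jobs cannot do this, because they finish in the order in which they start. We now obtain the same control from the sharing rule.

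**Theorem 9 (Identical jobs).** *Let $0<\eta<1/4$. There are an integer $N$, rationals $d<T$, and a rational anonymous rule with*
$$(1-\eta)j\le f(j)\le j,$$
*together with a computable map from integers $x\ge1$ to rational states of the fleet of $N$ identical jobs $(T,d)$, such that:*

- *if $x\in\mathcal H$, the peak is at least $(1-\eta)N$;*
- *if $x\notin\mathcal H$, the peak is at most $(1/2+\eta)N$.*

*In these states the jobs form synchronised groups, and some groups are in mid-write.*

### 6.1 Beads and gaps

Identical jobs in the same state stay together. Call such a group a *bead*.

Fix a reference drain rate $r$, and put $D=d/r$ and $P=D+T$. The phase of a writer is its drained volume divided by $r$. The phase of a computing job is $D$ plus the time it has computed. At time $t$, place each bead at $t$ minus its phase, on a circle of length $P$.

The writers are the beads in the moving arc $(t-D,t]$. We call its two ends the *rear* and the *front*. Computing beads are at rest. If each writer drains at rate $r\lambda$, the writing beads drift with velocity $1-\lambda$. A *gap* is an interval between consecutive beads.

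Give the $b$-th bead $2^b$ jobs, for $b\ge1$. Give two *heavy* beads, chosen below, $H$ further jobs each, where $H>\eta^{-1}\sum_b2^b$. Then $n_w \bmod H$ determines the set of writing beads. Unless that set is empty or contains every bead, it determines the gap $A$ containing the rear and the gap $B$ containing the front.

We may therefore prescribe any positive rational *factor* $\lambda(A,B)$ for each ordered pair of distinct gaps. Take $r=1/\max\lambda$. Put $f(j)=jr\lambda(A,B)$ at the corresponding counts $j$, and $f(j)=j$ at all other counts. This rule satisfies Assumption 1. It meets the bound in Theorem 9 if all factors are close enough to $1$.

**Lemma 10 (Transfers).** *While the rear is in $A$ and the front is in $B$, only these two gaps change, and their total length is constant. With $\lambda=\lambda(A,B)$:*

*(a) If the front crosses all of $B$ while the rear stays in $A$, the length of $B$ is multiplied by $\lambda$.*

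*(b) If the rear crosses all of $A$ while the front stays in $B$, the length of $A$ is divided by $\lambda$.*

*(c) If the front enters $B$ when the rear is in $A$ at distance $z$ from its end, and the rear leaves first, a length $(1/\lambda-1)z$ passes from $B$ to $A$.*

*Proof.* The gap $B$ grows at rate $\lambda-1$, and $A$ shrinks at that rate. The three episodes last $|B|$, $|A|/\lambda$ and $z/\lambda$, in terms of the initial lengths. ∎

### 6.2 Proof of Theorem 9

Fix a small rational $\gamma>0$. All factors will be $1+O(\gamma)$, with an absolute constant. Every factor not mentioned is $1$. Fix also $\kappa=1/(4q)\le\gamma$, with $q$ an integer.

*Step 1: the instructions.* Let $\omega$ be the alternating form on $\mathbb R^n$ with $\omega(e_j,e_i)=\operatorname{sign}(i-j)$ on the standard basis. The data will be a vector $\varphi$ with $\varphi_n=0$. The instructions are, for $i<n$, the *linear* and *one-sided* shears
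$$\varphi_i\leftarrow\varphi_i+\kappa\,\omega(\varphi,e_i),\qquad\qquad \varphi_i\leftarrow\varphi_i+\kappa\,\omega(\varphi,e_i)_+ ,$$
and a probe that trips when $\omega(\varphi,e_n)>0$. We claim that they can run the program of Proposition 7(b).

Repeating a shear adds its coefficients, so coefficients $1/4$ and $1$ are available. Let $L_i$ be the linear shear with coefficient $1$. For $i\ne j$, the map $L_iL_jL_i$ is a quarter turn of the plane spanned by $e_i,e_j$, and it fixes the $\omega$-complement of that plane. So it has order four, and $L_i^{-1}$ is available.

Put $a_1=e_1$ and $a_i=e_i-e_{i-1}=L_{i-1}e_i$ for $1<i<n$. The map $L_{i-1}$ preserves $\omega$, so conjugation gives both kinds of shear along $a_i$. Moreover $\omega(a_i,a_{i+1})=1$, and $\omega(a_i,a_j)=0$ when $|i-j|>1$.

Write $\varphi=\sum\psi_ia_i$ and $u_i=\psi_{i-1}+\psi_i$, with $\psi_0=\psi_n=0$. Then
$$\omega(\varphi,a_i)=u_i-u_{i+1},\qquad \omega(\varphi,e_n)=u_1 .$$
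The shears along $a_i$ are thus $\sigma_i$, $\tau_i$ and $\tau_i^{1/4}$, and the two probes agree. Every cell vector arises from some $\varphi$, by taking $\psi_{2j}=0$. This proves the claim.

Write the resulting program as instructions numbered $m=0,\dots,M-1$. Pad it with idle instructions so that $M$ is odd and the last instruction is idle. One circuit of the front, called a *cycle*, will execute one instruction.

*Step 2: the layout.* Take an integer $K\ge10M/\gamma^2$, and put
$$Q=(2M+1)K+2n,\qquad W=10Q,\qquad D=100WQ,\qquad P=3D+W .$$
Then $d=rD<P-D=T$. We place $Q$ devices, of two kinds. Each listed gap has a bead at both ends.

- A *reader* at $\xi$ has two short gaps $[\xi,\xi+1]$ and $[\xi+1,\xi+2]$, and a *reservoir* gap $[\xi+D-W,\ \xi+D+W]$. It also has a *dial*, a row of gaps inside $[\xi-D-W,\ \xi-D+W]$ specified in Step 4.
- A *valve* at $\xi$ has gaps $X=[\xi-W,\ \xi]$ and $Y=[\xi+D,\ \xi+D+W]$. It also has a *pump* gap of length $1$ starting at $\xi+2D+W/2$.

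*Zone I* has devices at $10W,20W,\dots$, in the following order: $MK$ clock readers; valves $1,\dots,n$, each followed by a *bias* reader; and $MK$ more clock readers. *Zone II* has $K$ clock readers at $3D/2+10W,\ 3D/2+20W,\dots$.

Each device lies within $2W$ of the three points $\xi,\ \xi+D,\ \xi+2D$, so the devices are disjoint. The heavy beads are the end of $X_n$ and the start of $Y_n$.

These positions define nominal gap lengths. The *excess* of a gap is its actual length minus its nominal length. We verify the evolution below by induction on events. For small $\gamma$, the absolute excesses in each device will sum to at most $1$. So every distance between beads stays within $Q$ of its nominal value.

It follows that the front is in a reader's reservoir while the rear crosses its short gaps. Similarly, the rear is in $Y$ while the front crosses the pump, and the front is in $X$ while the rear crosses the pump.

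A cycle begins when the front is $5W$ short of the first reader. The front then crosses zone I, the rear crosses zone I, the front crosses zone II, and the rear crosses zone II, in that order.

*Step 3: a reader follows a prescribed sequence.* Let $h(m)$ be a rational $M$-periodic sequence with $|h(m)|\le\gamma^2$. We want the two short gaps to have total excess $h(m)$ at the start of cycle $m$, and the reservoir to have excess $-h(m)$. Define $v_m,w_m=1+O(\gamma)$ by
$$v_m+w_m=2+h(m),\qquad \gamma(v_m-w_m)=h(m+1)-h(m).$$

By Lemma 10(b), we can make the rear multiply the two short gaps by $1+\gamma$ and $1-\gamma$. If their lengths are $v_m$ and $w_m$, this updates their total excess to $h(m+1)$. The reservoir absorbs the difference.

Suppose the rear stays in a dial gap $A_m$ while the front crosses the reader in cycle $m$, and that $A_0,\dots,A_{M-1}$ are distinct. Give $A_m$, paired with the two short gaps, the factors
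$$\frac{v_m}{(1+\gamma)v_{m-1}},\qquad \frac{w_m}{(1-\gamma)w_{m-1}} .$$
By Lemma 10(a), the lengths become $v_m$ and $w_m$. Their sum is $2+h(m)$ both before and after, so the dial is left unchanged. The reader therefore follows $h$, provided it meets a different dial gap in each of the $M$ cycles.

*Step 4: the clock.* The two zones supply this condition to each other. Put $a=10/K$. For $0\le m<M$, prescribe
$$h(m)=\begin{cases}a(m-1)&\text{for the first }MK\text{ clock readers of zone I},\\ am&\text{for the last }MK\text{ clock readers of zone I},\\ -am&\text{in zone II.}\end{cases}$$
These values are at most $\gamma^2$ in absolute value. Write $m'=(m+1)\bmod M$.

When the front reaches a reader at $\xi$, the rear is at the point of its dial with nominal coordinate $\xi-D+E$. Here $E$ is the total excess between the dial and the reader. Let $E(m)$ be the part of $E$ due to clock readers and their reservoirs. Step 5 will keep the rest below $1$ in absolute value.

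For a reader in zone I, the interval contains the reservoirs of zone II, which contribute $10m$. It also contains the earlier clock readers of zone I, whose contribution is nondecreasing in $m$.

For a reader in zone II, the interval contains the clock reservoirs of zone I. They have already been updated, and contribute $-10M(2m'-1)$. It also contains the earlier readers of zone II, which contribute between $-10M$ and $0$.

In both cases the $M$ values $E(m)$ are at least $10$ apart. Put dial beads at the points $\xi-D+E(m)-5$ and at $\xi-D+W$. While the front crosses the reader, the rear advances by $v_m+w_m\le3$ towards the next dial bead. So it stays in a gap reserved for cycle $m$, as Step 3 requires.

*Step 5: the valves.* For $i<n$, set $\lambda(X_i,Y_i)=1/(1+\kappa)$. Give pump $i$ the factor $1+p_i$ at both of its crossings. By Lemma 10(a,b), it takes a length $p_i$ from $Y_i$ and delivers it to $X_i$ early in the next cycle. Valve $n$ has all factors equal to $1$.

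While the rear crosses zone I, all pumps have length $1$. The gaps $X_i$ and $Y_i$ then have opposite excesses, which we call $F_i$ and $-F_i$.

When the front reaches $Y_i$, let $z_i$ be $D$ minus the distance from the end of $X_i$ to the start of $Y_i$. The beads at these two points write together exactly when $z_i>0$. For $i<n$, Lemma 10(c) gives
$$F_i\leftarrow F_i+\kappa\,(z_i)_+ .$$

Let $g_j$ be the sequence followed by bias reader $j$. Between the two beads lie the $X$ gaps and short gaps of the later devices of zone I, not yet updated. So do the $Y$ gaps and reservoirs of the earlier devices, already updated. No other gap there has an excess. Summing gives
$$z_i=\omega(F,e_i)+\sum_{j<i}g_j(m+1)-\sum_{j\ge i}g_j(m)+10M(m'-1-m). \tag{6}$$
The last term is zero, except in the idle cycle $m=M-1$, where it is negative.

Fix a small rational $\beta>0$, and write $F=\bar F+\varphi$. The reference value $\bar F_i$ starts at zero. It gains $\kappa\beta$ at each linear instruction on valve $i$, and $p_i$ in every cycle. Choose $p_i$ to make $\bar F_i$ periodic with period $M$.

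We choose the $g_j$ so that (6), without its last term, reads
$$z_i=\omega(\varphi,e_i)+\begin{cases}\beta&\text{if instruction }m\text{ is the linear shear on }i,\\ 0&\text{if it is the one-sided shear on }i,\text{ or if it is the probe and }i=n,\\ -\beta&\text{otherwise.}\end{cases} \tag{7}$$
This requires $\sum_{j<i}g_j(m+1)-\sum_{j\ge i}g_j(m)=b_i(m)$, for known periodic sequences $b_i$. Subtracting consecutive equations gives
$$g_i(m)+g_i(m+1)=b_{i+1}(m)-b_i(m)\qquad(i<n).$$
Each of these has a unique $M$-periodic solution, because $M$ is odd. The original equation for $i=1$ then determines $g_n$.

All of $\bar F$, $p_i$ and $g_j$ are proportional to $\beta$. By Proposition 7, we may keep $\|\varphi\|_1<\beta$ throughout. For small $\beta$, the smallness conditions used in Steps 2–4 therefore hold.

Since $|\omega(\varphi,e_i)|<\beta$, equation (7) shows that cycle $m$ executes exactly instruction $m$. Start the fleet at the beginning of cycle $0$, with the gap lengths prescribed above and with $\varphi$ encoding $x$. This is a rational state, and only $\varphi$ depends on $x$.

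*Step 6: the peak.* The two heavy beads write together exactly when $z_n>0$, that is, when the probe trips. In that case the peak is at least $2H\ge(1-\eta)N$. Otherwise it is at most $H+\sum_b2^b\le(1/2+\eta)N$. ∎

## 7 What this says operationally

**No general simulation horizon certifies a launch.** Take the fleet of Theorem 8 with $k\ge4$. No computable function of the launch bounds the time at which $k$ writers first appear, since simulating up to that bound would decide $\mathcal H$. For $k=3$, safe launches do not all have certificates of polynomial length checkable in polynomial time, unless NP = PSPACE.

**Pairwise neutrality does not prevent steering.** It is suggested in [1, §9] that steering relative phases through the shared resource requires memory, heterogeneity or a loss of anonymity. Theorem 9 shows that this does not extend from pairs to fleets. Its fleet satisfies the hypotheses of pair neutrality, the unit determinant and the frozen order [1, Theorem 4 and Propositions 12 and 14]. Its relative phases nonetheless execute a universal program.

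## 8 Limitations

*The initial data are exact.* The constructions rely on equalities between offsets, and we claim no tolerance to jitter.

*The rule in Theorem 9 is artificial.* It is close to contention-free, but it is not claimed to be monotone, and it uses the sizes of synchronised groups to identify them. Theorem 8 uses the standard rule but needs two classes.

*The fleets are large.* They are fixed and finite, and we have not tried to minimise them.

*The upper bounds need fair sharing and no cap.* The integrality argument for $\mathrm{PEAK}_3$ uses the rates $1$ and $1/2$.

## 9 Relation to earlier work, and an open question

The closest undecidability results for queues are those of Gamarnik [3] and of Gamarnik and Katz [4]. They also simulate counter machines, with counters stored in unbounded queue lengths and with policies that distinguish classes. In our fleets the population is fixed, the server distinguishes no one, and the counters are stored in timing offsets.

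Eppstein [7] proves polynomial-space completeness for iterating piecewise-linear bijections that can be designed freely. Here the maps must arise from collisions. The PSPACE-completeness of pinwheel scheduling [8] concerns the existence of a schedule, whereas $\mathrm{PEAK}_3$ concerns one trajectory with no choices in it.

The two theorems leave their common special case open: *is $\mathrm{PEAK}_k$ decidable for identical jobs under fair sharing, for every $k$?* Neither construction applies there. The first needs writes of different sizes, and the second needs a freely chosen rate at each occupancy.

## 10 Conclusion

In the uncapped model with fair sharing, the collision-free criterion of [1] extends to arbitrary fleets. At three writers the question is PSPACE-complete, and from four on it is undecidable, already with two classes of jobs. With a suitable anonymous rule and synchronised groups, one class suffices for undecidability. Pair neutrality and the frozen order therefore cannot be strengthened into a general method for predicting peak concurrency.
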